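# A Sharp Superlinear Rate for the Generalized Lanczos Trust-Region Method with Spread-Out or Perturbed Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang, Shen and Li proved a linear convergence bound for the generalized Lanczos trust-region (GLTR) method and tested it on diagonal matrices with the all-ones gradient. We determine how far the bound can be improved for gradients of this kind, in exact arithmetic. Suppose the eigenvalues of the Hessian lie in an interval of length $2\varpi$, the radius is $\Delta$, and the gradient has a component of norm at least $\sigma$ in each eigenspace. Put $D=\varpi\Delta/\sigma$. For $3\sqrt D\le m\le D^2$, the largest objective error after $m$ Lanczos steps equals $\sigma\Delta\sqrt L\,e^{-2L}$ up to absolute constants, where $L$ is explicit and within 2% of $m^{4/3}D^{-2/3}$.

The same exponent governs an arbitrary gradient perturbed by $N(0,\sigma^2I)$ noise. Let $\varepsilon\to0$ with $\ln(1/\varepsilon)=o(D^2)$. To solve the perturbed problem to accuracy $\varepsilon\sigma\Delta$ with high probability, GLTR needs $(1+o(1))\sqrt D\,(\frac12\ln\frac1\varepsilon)^{3/4}$ steps in the worst case. Every randomized method that accesses the Hessian through matrix-vector products needs at least 93% of this number.

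**Key words.** Trust-region subproblem, Lanczos method, superlinear convergence, lower bound, smoothed analysis

**AMS subject classifications.** 90C20, 90C06, 65F10, 41A50, 68Q17

## 1 Introduction

Given $H=H^\top\in\mathbb R^{n\times n}$, $g\in\mathbb R^n$ and $\Delta>0$, the trust-region subproblem (TRS) is

$$\min_{\|s\|\le\Delta}f(s),\qquad f(s):=\tfrac12s^\top Hs+s^\top g.\tag{1.1}$$

The GLTR method of Gould, Lucidi, Roma and Toint [12] computes a minimizer $s_k$ of $f$ over the feasible part of $\mathcal K_k=\operatorname{span}\{g,Hg,\dots,H^kg\}$. This takes $m:=k+1$ Lanczos steps.

Let $s_{\rm opt}$ and $\lambda_{\rm opt}$ be the solution and the multiplier of (1.1). Suppose that $H_{\rm opt}=H+\lambda_{\rm opt}I$ is positive definite with condition number $\varkappa$, and that $\|s_k\|=\|s_{\rm opt}\|=\Delta$. Zhang, Shen and Li [21] proved

$$f(s_k)-f(s_{\rm opt})\le\frac{2\|H_{\rm opt}\|\Delta^2}{\mathscr T_m(\eta)^2},\qquad \|s_k-s_{\rm opt}\|\le\frac{2\sqrt\varkappa\,\Delta}{\mathscr T_m(\eta)},\qquad \eta=\frac{\varkappa+1}{\varkappa-1},\tag{1.2}$$

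where $\mathscr T_m$ is the Chebyshev polynomial of the first kind.

The number $\eta$ depends on the unknown multiplier, so [21, Theorem 4.3] estimates it from the component of $g$ in the lowest eigenspace of $H$. Suppose this component has norm at least $\sigma$, and write

$$\lambda_{\max}(H)-\lambda_{\min}(H)\le2\varpi,\qquad D:=\varpi\Delta/\sigma.\tag{1.3}$$

Then $\eta\ge1+1/D$; see (2.2). For large $D$, this gives an exponent of order $(m^2/D)^{1/2}$ in (1.2).

Later work keeps this linear rate. Carmon and Duchi [4] proved bounds of the forms $e^{-4m/\sqrt\varkappa}$ and $m^{-2}$, the latter with a logarithmic factor. They gave matching lower bounds for adversarially chosen gradients, and also analyzed random perturbation of $g$ as a remedy for the degenerate case. Jia and Wang [13] and Feng and Wu [10] bounded the residual and the multiplier error.

The sharpness tests in [21, Section 5] have a feature that the estimate of $\eta$ does not use. There $H$ is diagonal and $g=[1,\dots,1]^\top$, so *every* eigenspace carries part of the gradient. We assume a weaker property. Let $w_1,\dots,w_d$ be the squared norms of the components of $g$ in the distinct eigenspaces of $H$, ordered by increasing eigenvalue. The assumption is

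$$w_1+\dots+w_j\ge j\sigma^2\qquad\text{for }1\le j\le\min\{m,d\}.\tag{1.4}$$

Under (1.4), the constraint $\|s_{\rm opt}\|\le\Delta$ prevents $H_{\rm opt}$ from having many small eigenvalues. We show that this raises the exponent from $(m^2/D)^{1/2}$ to $(m^2/D)^{2/3}$, and no further. Define $\rho>0$ and $L$ by

$$\Psi(\rho)=\frac m{D^2},\qquad \Psi(r):=\frac{\sinh^3r}{\cosh r},\qquad L:=m\rho.\tag{1.5}$$

Our results are the following.

1. For $3\sqrt D\le m\le D^2$, the supremum of $f(s_k)-f(s_{\rm opt})$ over all problems satisfying (1.3) and (1.4) lies between $\frac1{60}\sigma\Delta\sqrt L\,e^{-2L}$ and $1400\,\sigma\Delta\sqrt L\,e^{-2L}$ (Theorems 4.1 and 5.1).

2. Let $g=\bar g+\sigma\xi$ with $\xi\sim N(0,I_n)$, and consider any sequence of parameters along which
$$\varepsilon\to0,\qquad L_\varepsilon:=\tfrac12\ln(1/\varepsilon)=o(D^2).\tag{1.6}$$
Put $N:=\sqrt D\,L_\varepsilon^{3/4}$. In the worst case over $n$, $\bar g$ and $H$ satisfying (1.3), GLTR needs $(1+o(1))N$ steps to reach objective error $\varepsilon\sigma\Delta$ with probability tending to one (Corollary 4.1 and Theorem 5.2).

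3. In the same model and limit, no randomized method achieves this with $0.93N$ matrix-vector products (Theorem 6.1).

Superlinear bounds for the conjugate gradient (CG) method are known under hypotheses on the spectrum. Examples are compact perturbations of the identity [19], isolated eigenvalues [1], and a prescribed limiting eigenvalue distribution [2]. The potential-theoretic analysis of Beckermann and Kuijlaars [2] is the closest to ours. Here only the width of the spectrum of $H$ is prescribed, and we solve for the worst distribution that the trust-region constraint allows. The smoothed analyses of CG in [6, 16] perturb the matrix, whereas we perturb only $g$.

For positive definite linear systems, Dereziński, Epperly and Meyer [8] proved that randomized methods need $\Omega(\sqrt\kappa\ln(1/\varepsilon))$ products. That bound fixes the condition number $\kappa$ rather than $D$, so it is consistent with item 2. Our proof of item 3 adapts the conditioning argument of Braverman, Hazan, Simchowitz and Woodworth [3].

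Section 2 collects preliminaries, and section 3 proves the main polynomial inequality. Section 4 derives the upper bounds. Sections 5 and 6 give the lower bounds for GLTR and for general methods, and section 7 concludes.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or spectral norm, and $\|x\|_A^2=x^\top Ax$. We write $\mathbb P_\ell$ for the real polynomials of degree at most $\ell$. For a finite set $\Lambda\subset(0,\infty)$, put

$$E_\ell(\Lambda):=\min_{p\in\mathbb P_\ell,\ p(0)=1}\ \max_{t\in\Lambda}|p(t)|,$$

with $E_\ell(\emptyset)=0$. Exact arithmetic is assumed throughout.

## 2 Optimality conditions and preliminaries

**Theorem 2.1** ([11, 17]). *A feasible vector $s_{\rm opt}$ solves (1.1) if and only if, for some $\lambda_{\rm opt}\ge0$,*

$$H_{\rm opt}s_{\rm opt}=-g,\qquad H_{\rm opt}\succeq0,\qquad\lambda_{\rm opt}(\Delta-\|s_{\rm opt}\|)=0.$$

Expanding $f$ about $s_{\rm opt}$ gives

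$$f(s)-f(s_{\rm opt})=\tfrac12\|s-s_{\rm opt}\|_{H_{\rm opt}}^2+\tfrac12\lambda_{\rm opt}\big(\|s_{\rm opt}\|^2-\|s\|^2\big).\tag{2.1}$$

The last term is nonnegative when $s$ is feasible.

If $w_1>0$, then $H_{\rm opt}\succ0$. Its distinct eigenvalues $t_1<\dots<t_d$ satisfy

$$\sum_{i=1}^d\frac{w_i}{t_i^2}=\|s_{\rm opt}\|^2\le\Delta^2.\tag{2.2}$$

Since $g=-H_{\rm opt}s_{\rm opt}$, we also have

$$\mathcal K_k=\{(I-p(H_{\rm opt}))s_{\rm opt}:\ p\in\mathbb P_m,\ p(0)=1\}.\tag{2.3}$$

We will combine (2.2) with summation by parts in the following form. If $a_1\ge a_2\ge\dots\ge0$ and the partial sums of $(x_i)$ dominate those of $(y_i)$, then $\sum x_ia_i\ge\sum y_ia_i$.

**Lemma 2.1.** *The ratio $\Psi(r)/r^3$ is increasing on $(0,\infty)$ and tends to $1$ as $r\to0$. If*

$$3\sqrt D\le m\le D^2,\tag{2.4}$$

*then $\rho\le1$, $L\ge4$, and*

$$0.98\,(m^2/D)^{2/3}\le L\le(m^2/D)^{2/3},\qquad D^2\rho^4\le L\le1.06\,D^2\rho^4.\tag{2.5}$$

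*In particular,*

$$0.97\,\sigma\Delta\sqrt L\le\varpi\Delta^2\rho^2\le\sigma\Delta\sqrt L.\tag{2.6}$$

*Proof.* The derivative of $\Psi^{1/3}$ is $\frac23\cosh^{2/3}r+\frac13\cosh^{-4/3}r$. It equals $1$ at $r=0$ and is increasing. Hence $\Psi^{1/3}$ is convex, which proves the first statement.

Since $1<\Psi(1)<1.06$, condition (2.4) gives $\rho\le1$ and $\rho^3\le m/D^2\le1.06\rho^3$. This yields (2.5) and $L\ge0.98\cdot9^{2/3}>4$. For (2.6), use $\varpi\Delta^2=\sigma\Delta D$. □

Under (1.6), if $m\sim cN$ for a fixed $c>0$, then $m/D^2\to0$ and (2.4) eventually holds. Lemma 2.1 then gives

$$\rho\to0,\qquad L\sim c^{4/3}L_\varepsilon\to\infty.\tag{2.7}$$

## 3 A min-max problem with a constraint on the inverse

The classical estimate of $E_\ell(\Lambda)$ uses the distance from $\Lambda$ to the origin. The next theorem uses a sum of inverse squares instead, which is what (2.2) controls.

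**Theorem 3.1.** *Let $\Lambda=\{t_1<\dots<t_d\}\subset(0,\infty)$ with $t_d-t_1\le2\varpi$. Let $\ell\ge1$ and $r>0$. If*

$$\varpi^2\sum_{i\le\min\{\ell,d\}}\frac1{t_i^2}\le\frac\ell{\Psi(r)},\tag{3.1}$$

*then $E_\ell(\Lambda)\le1/\cosh(\ell r)$.*

The proof treats the extremal polynomial like the discriminant of a periodic Jacobi matrix. The function $G$ below and its mapping properties are familiar from that setting; compare [7, 15].

*Proof.* If $d\le\ell$, then $E_\ell(\Lambda)=0$. Otherwise $E:=E_\ell(\Lambda)>0$. By the alternation theorem [5, Chapter 3], the optimal $p$ takes the values $\pm E$ alternately at some points $y_0<\dots<y_\ell$ of $\Lambda$. Thus $p$ has one zero in each interval $(y_{j-1},y_j)$ and no others. The polynomial $P=p/E$ therefore satisfies

$$P(y_j)=(-1)^j,\qquad P>1\text{ on }(-\infty,y_0),\qquad P(0)=1/E.$$

For each $\phi\in(0,\pi)$ we can factor

$$P(z)-\cos\phi=c\prod_{j=1}^\ell(x_j(\phi)-z),\qquad y_{j-1}<x_j(\phi)<y_j,$$

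where $c>0$ does not depend on $\phi$. Using principal logarithms, define

$$G(z):=\frac1\ell\ln(2c)+\frac1{\pi\ell}\int_0^\pi\sum_{j=1}^\ell\log(x_j(\phi)-z)\,d\phi,\qquad z\in\mathbb C\setminus[y_0,\infty).$$

Write $P(z)=(\zeta+\zeta^{-1})/2$ with $|\zeta|\ge1$. Then $2P(z)-2\cos\phi=\zeta(1-e^{i\phi}/\zeta)(1-e^{-i\phi}/\zeta)$, and so

$$\ell\operatorname{Re}G(z)=\frac1\pi\int_0^\pi\ln|2P(z)-2\cos\phi|\,d\phi=\ln|\zeta|\ge0.$$

In particular, $\hat r:=G(0)$ is positive and $1/E=\cosh(\ell\hat r)$. We must show that $\hat r\ge r$.

If $\operatorname{Im}z>0$, then $-\pi<\operatorname{Im}G(z)<0$. Hence $h:=-\cosh G$ satisfies

$$\operatorname{Im}h=-\sinh(\operatorname{Re}G)\,\sin(\operatorname{Im}G)\ge0$$

in the upper half-plane. Moreover,

$$e^{G(z)}=(2c)^{1/\ell}(y_0-z)\exp\Big(\frac1{\pi\ell}\int_0^\pi\sum_j\log\frac{x_j(\phi)-z}{y_0-z}\,d\phi\Big)$$

extends analytically and without zeros to $\mathbb C\setminus[y_0,y_\ell]$. It is positive to the left of this interval and negative to the right. So $h$ extends too, with $h\le-1$ on $(-\infty,y_0)$ and $h\ge1$ on $(y_\ell,\infty)$.

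We now apply the Nevanlinna representation [9, Chapter II]. An analytic function with nonnegative imaginary part in the upper half-plane, which continues with real values across $\mathbb R\setminus[y_0,y_\ell]$, has the form

$$h(z)=\alpha z+\beta+\int_{[y_0,y_\ell]}\frac{d\tau(x)}{x-z}.$$

Here $\alpha\ge0$, $\beta$ is real, and $\tau$ is a finite nonnegative measure.

For $y<y_0$ and $y'>y_\ell$, this gives $2\le h(y')-h(y)\le\alpha(y'-y)$. Therefore $\alpha\ge1/\varpi$. Differentiating the representation at $0<y_0$ gives

$$h'(0)\ge1/\varpi,\qquad h''(0)\ge0.$$

On the other hand, $h'=-G'\sinh G$ and $h''=-(G')^2\cosh G-G''\sinh G$. It follows that

$$-G''(0)\ge G'(0)^2\coth\hat r\ge\frac1{\varpi^2\Psi(\hat r)}.$$

Finally, $x_j(\phi)>y_{j-1}\ge t_j$. By (3.1),

$$-G''(0)=\frac1{\pi\ell}\int_0^\pi\sum_{j=1}^\ell\frac{d\phi}{x_j(\phi)^2}\le\frac1\ell\sum_{j=1}^\ell\frac1{t_j^2}\le\frac1{\varpi^2\Psi(r)}.$$

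Since $\Psi$ is strictly increasing, $\hat r\ge r$. □

**Remark 3.1.** The theorem also applies to linear systems. For any positive definite $A$ and any right-hand side, $\ell$ steps of CG multiply the $A$-norm of the error by at most $1/\cosh(\ell r)$, where $\Psi(r)=4\ell/(\|A\|^2\|A^{-1}\|_F^2)$.

We need two auxiliary polynomials. The first is the Fejér kernel. The second removes a small eigenvalue, in the spirit of Axelsson and Lindskog [1].

**Lemma 3.1.** *Let $b>0$ and let $j\ge1$ be an integer.*

(i) *Some $q\in\mathbb P_{j-1}$ with $q(0)=1$ satisfies $0\le q(t)\le1$ and $tq(t)^2\le b/j^2$ on $[0,b]$.*

(ii) *For each $\tau\in(0,b]$, some $q\in\mathbb P_j$ with $q(0)=1$ and $q(\tau)=0$ satisfies $|q|\le\max\{4,\pi^2b/(4j^2\tau)\}$ on $[0,b]$.*

*Proof.* Put $R_i(t)=(1-\mathscr T_i(1-2t/b))/2$, so that $R_i(b\sin^2\phi)=\sin^2(i\phi)$.

For (i), take $q(t)=bR_j(t)/(j^2t)$ and use $|\sin j\phi|\le j|\sin\phi|$.

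For (ii), write $\tau=b\sin^2\phi$ with $0<\phi\le\pi/2$, and let $i=\min\{j,\lfloor\pi/(2\phi)\rfloor\}$. Then $\min\{j\phi,\pi/4\}\le i\phi\le\pi/2$, so $\sin(i\phi)\ge\min\{2j\phi/\pi,1/2\}$. The polynomial $q=1-R_i/R_i(\tau)$ has $|q|\le1/R_i(\tau)$ on $[0,b]$. The claim follows from $\phi^2\ge\tau/b$. □

## 4 Convergence analysis for GLTR

In this section $\Lambda$ is the spectrum of $H_{\rm opt}$ and $t_1=\min\Lambda$.

### 4.1 From polynomials to feasible points

In [21] a polynomial approximation is made feasible by rescaling, which puts $\|H_{\rm opt}\|$ into the bound. To get the right prefactor, we concentrate the correction on the small eigenvalues.

**Lemma 4.1.** *Suppose $\Lambda\subset(0,b]$, $1\le j\le m$, and $E:=E_{m-j+1}(\Lambda)\le\frac12$. Then*

$$f(s_k)-f(s_{\rm opt})\le8b\Delta^2E^2/j^2.$$

*Proof.* Let $p$ attain $E$, and take $q$ from Lemma 3.1(i). For $\frac1{1+E}\le\tau\le\frac1{1-E}$, set

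$$p_\tau=q\,[1-\tau(1-p)],\qquad v_\tau=(I-p_\tau(H_{\rm opt}))s_{\rm opt}.$$

Then $v_\tau\in\mathcal K_k$ by (2.3), and $|p_\tau|\le4Eq$ on $\Lambda$.

At the smallest $\tau$ we have $0\le p_\tau\le1$ on $\Lambda$, so $\|v_\tau\|\le\|s_{\rm opt}\|$. At the largest we have $p_\tau\le0$ on $\Lambda$, so $\|v_\tau\|\ge\|s_{\rm opt}\|$. Choose $\tau$ for which the two norms agree. Then $v_\tau$ is feasible, and (2.1) gives

$$f(s_k)-f(s_{\rm opt})\le\tfrac12\Delta^2\max_{t\in\Lambda}t\,p_\tau(t)^2\le8b\Delta^2E^2/j^2.\qquad\square$$

**Lemma 4.2.** *Assume (1.3), (2.4) and $H_{\rm opt}\succ0$. Put $j=\lceil1/\rho\rceil$.*

(i) *If $t_1>\varpi$, then $f(s_k)-f(s_{\rm opt})\le96\,\sigma\Delta\sqrt L\,e^{-2L}$.*

(ii) *If $t_1\le\varpi$ and $E:=E_{m-j+1}(\Lambda)\le\frac12$, then $f(s_k)-f(s_{\rm opt})\le24\,\sigma\Delta\sqrt L\,E^2$.*

*Proof.* Part (ii) follows from Lemma 4.1 with $b=3\varpi$, together with (2.6).

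For (i), let $\eta_0=1+t_1/\varpi>2$ and $\Gamma=\eta_0+\sqrt{\eta_0^2-1}$, so that $\Gamma\ge\eta_0+1>3$. Then $\Lambda\subset[t_1,t_1+2\varpi]\subset(0,\varpi\Gamma]$. The scaled Chebyshev polynomial gives $E_m(\Lambda)\le2\Gamma^{-m}$, which is below $\frac12$ because $m\ge L\ge4$. By Lemma 4.1 with $j=1$, the error is at most

$$32\varpi\Delta^2\Gamma^{1-2m}\le96\varpi\Delta^2\,9^{-m}.$$

Now $m(e/3)^m\le1/(e\ln(3/e))<4$. Hence $3^{-m}\le(4/m)e^{-m}\le\rho e^{-L}$, and (2.6) completes the proof. □

### 4.2 Convergence under condition (1.4)

**Theorem 4.1.** *Assume (1.3) and (1.4).*

(i) *If $\|s_k\|=\|s_{\rm opt}\|=\Delta$, then both bounds in (1.2) hold with $\eta$ replaced by $\max\{\eta,\cosh\rho\}$.*

(ii) *If $3\sqrt D\le m\le D^2$, then, whether or not the constraint is active,*

$$f(s_k)-f(s_{\rm opt})\le1400\,\sigma\Delta\sqrt L\,e^{-2L}.$$

*Proof.* By (1.4), (2.2) and summation by parts,

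$$\varpi^2\sum_{i\le\min\{m,d\}}t_i^{-2}\le D^2=\frac m{\Psi(\rho)}.\tag{4.1}$$

Theorem 3.1 gives $E_m(\Lambda)\le1/\cosh(m\rho)=1/\mathscr T_m(\cosh\rho)$.

Under the hypothesis of (i), [21, Theorem 4.1] states that every nonzero $\tilde s\in\mathcal K_k$ satisfies

$$f(s_k)-f(s_{\rm opt})\le2\|H_{\rm opt}\|\,\|\tilde s-s_{\rm opt}\|^2,\qquad\|s_k-s_{\rm opt}\|\le2\sqrt\varkappa\,\|\tilde s-s_{\rm opt}\|.$$

By (2.3) we can choose $\tilde s$ with $\|\tilde s-s_{\rm opt}\|\le\Delta E_m(\Lambda)<\Delta$. This proves (i).

For (ii), Lemma 4.2(i) lets us assume $t_1\le\varpi$. Let $j=\lceil1/\rho\rceil$, $\ell=m-j+1$ and $r=(\ell/m)^{1/3}\rho$. Lemma 2.1 gives $\Psi(r)\le(\ell/m)\Psi(\rho)$, so (4.1) implies (3.1). Also,

$$\ell r=L(\ell/m)^{4/3}\ge L-\tfrac43(m-\ell)\rho\ge L-\tfrac43.$$

Hence $E_\ell(\Lambda)\le2e^{4/3-L}\le\frac12$. Lemma 4.2(ii) now gives the claim, since $96e^{8/3}<1400$. □

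### 4.3 Convergence for a perturbed gradient

A Gaussian perturbation need not satisfy (1.4). It nearly does so once a few of the lowest eigenvalues are set aside, and those can be removed at a lower-order cost.

**Theorem 4.2.** *Assume (1.3) and $3\sqrt D\le m\le D^2$. Let $g=\bar g+\sigma\xi$, where $\bar g$ is any fixed vector and $\xi\sim N(0,I_n)$. Let $0<\delta<1$, and suppose that $\mu:=\ln(L/\delta)\le\sqrt L/8$. Then, with probability at least $1-2\delta$,*

$$f(s_k)-f(s_{\rm opt})\le\sigma\Delta\exp\big(-2L+13\mu\sqrt L\big).$$

*Proof.* From $L\ge4$ and $8\ln L\le\sqrt L$ we get $L>100$. Hence $\mu\ge4$ and $\sqrt L\ge32$.

Fix orthonormal eigenvectors $u_1,\dots,u_n$ of $H$, ordered by increasing eigenvalue. The numbers $z_i=u_i^\top g/\sigma$ are independent normal variables of variance one. Almost surely $z_1\ne0$, so $H_{\rm opt}\succ0$. In this proof we list its eigenvalues $t_1\le\dots\le t_n$ with multiplicity. Then (2.2) reads

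$$\varpi^2\sum_iz_i^2/t_i^2\le D^2.$$

Put $\alpha=\mu/\sqrt L\le\frac18$ and $J=\lceil2\sqrt L\rceil$. Whatever the mean of $z_i$,

$$\mathbb E\,e^{-\alpha z_i^2}\le(1+2\alpha)^{-1/2}\le e^{-\alpha(1-\alpha)}.$$

So $\exp\big(\alpha\sum_{l\le i}(1-\alpha-z_l^2)\big)$ is a nonnegative supermartingale starting at $1$. By the maximal inequality,

$$\sum_{l\le i}z_l^2\ge(1-\alpha)(i-J)\qquad\text{for all }i,$$

except with probability at most $e^{-\alpha(1-\alpha)J}\le e^{-\mu}\le\delta$. Also $|z_1|\ge\delta$, except with probability at most $\delta$. Outside these two events, summation by parts gives

$$\varpi^2\sum_{i>J}t_i^{-2}\le\frac{D^2}{1-\alpha},\qquad\text{and}\qquad t_1\ge\frac{\delta\varpi}D.\tag{4.2}$$

By Lemma 4.2(i) we may assume $t_1\le\varpi$, so that $\Lambda\subset(0,3\varpi]$. Let $j=\lceil1/\rho\rceil\le2/\rho$ and $\ell=m-(J+1)j$. Then $(m-\ell)\rho\le5\sqrt L<L$, so $\ell\ge1$.

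By (4.2) and Lemma 2.1, Theorem 3.1 applies to $\{t_i:i>J\}$ with $r=((1-\alpha)\ell/m)^{1/3}\rho$. It gives $p\in\mathbb P_\ell$ with $p(0)=1$ and $|p(t_i)|\le2e^{-\ell r}$ for $i>J$, where

$$\ell r\ge L-\alpha L-\tfrac43(m-\ell)\rho\ge L-\mu\sqrt L-7\sqrt L.$$

For each $i\le\min\{J,n\}$, multiply $p$ by the polynomial of Lemma 3.1(ii) with $b=3\varpi$ and $\tau=t_i$. By (4.2) and (2.5), each factor is bounded on $\Lambda$ by

$$\max\Big\{4,\frac{3\pi^2D\rho^2}{4\delta}\Big\}\le\frac{8\sqrt L}\delta\le e^\mu.$$

The product has degree at most $m-j$, and $J\le3\sqrt L$. Therefore

$$E_{m-j+1}(\Lambda)\le2e^{-L+4\mu\sqrt L+7\sqrt L}\le e^{-L+6\mu\sqrt L}\le\tfrac12.$$

Now apply Lemma 4.2(ii) and $24\sqrt L\le e^{\mu\sqrt L}$. □

**Corollary 4.1.** *Fix $c>1$, assume (1.6), and let $g=\bar g+\sigma\xi$. If $m\ge cN$, then $f(s_k)-f(s_{\rm opt})\le\varepsilon\sigma\Delta$ with probability tending to one, uniformly over $n$, $\bar g$ and all $H$ satisfying (1.3).*

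*Proof.* Since $f(s_k)$ is nonincreasing, it suffices to take $m=\lceil cN\rceil$. Apply Theorem 4.2 with $\delta=1/L$, and use (2.7). □

## 5 Sharpness of the upper bounds

As in [21, Section 5], we use Chebyshev extreme nodes, but we tie their number to the step. Let $H$ have the distinct eigenvalues

$$-\varpi\cos(j\pi/m),\qquad j=0,1,\dots,m,\tag{5.1}$$

and index the weights $w_0,\dots,w_m>0$ accordingly. These nodes go back to Meinardus' example for CG; see Li [14].

Here $\lambda_{\rm opt}=\varpi\cosh\hat\rho$ for some $\hat\rho>0$, and $\|s_{\rm opt}\|=\Delta$. Define

$$t_j(r)=\varpi\big(\cosh r-\cos(j\pi/m)\big),\qquad S(r)=\sum_{j=0}^m\frac{\varpi^2}{t_j(r)^2}.$$

Let $c_0=c_m=\frac12$, and $c_j=1$ otherwise.

**Lemma 5.1.** *For every $r\ge\hat\rho$,*

$$f(s_k)-f(s_{\rm opt})\ge\frac{\big(\sum_jc_j/t_j(r)\big)^2}{2\cosh^2(mr)\,\sum_jc_j/(w_jt_j(r))}.\tag{5.2}$$

*Proof.* Fix any $r>0$ and write $t_j=t_j(r)$. Discrete orthogonality of the Chebyshev polynomials gives $\sum_j(-1)^jc_ju(t_j)=0$ for all $u\in\mathbb P_{m-1}$. Consequently,

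$$Z:=\sum_j(-1)^jc_j\,p(t_j)/t_j$$

has the same value for every $p\in\mathbb P_m$ with $p(0)=1$. The choices $p(t)=\mathscr T_m(\cosh r-t/\varpi)/\cosh(mr)$ and $p(t)=\prod_{i\ge1}(1-t/t_i)$ give

$$Z=\frac{\sum_jc_j/t_j}{\cosh(mr)}=\frac{c_0\prod_{i\ge1}(t_i-t_0)}{\prod_{i\ge0}t_i}.\tag{5.3}$$

Take $r=\hat\rho$, and let $p$ represent $s_k$ in (2.3). By (2.1), the Cauchy–Schwarz inequality and $c_j^2\le c_j$,

$$2\big(f(s_k)-f(s_{\rm opt})\big)\ge\sum_j\frac{w_jp(t_j)^2}{t_j}\ge\frac{Z^2}{\sum_jc_j/(w_jt_j)}.$$

This is (5.2) for $r=\hat\rho$.

The differences $t_i-t_0$ do not depend on $r$. By (5.3), the right side of (5.2) is therefore a constant divided by $\sum_jc_jw_j^{-1}t_j\prod_{i\ne j}t_i^2$. So it decreases as $r$ increases. □

**Lemma 5.2.** *Under (2.4), $S(\rho)\ge D^2$, and $S(x\rho)\le x^{-3}(1+4.5/L)D^2$ for all $x\ge1$.*

*Proof.* The function $\phi\mapsto(\cosh r-\cos\phi)^{-2}$ decreases on $[0,\pi]$. Its mean is $1/\Psi(r)$, and its value at $0$ is at most $4/r^4$. Comparing sums with integrals,

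$$\frac m{\Psi(r)}\le S(r)\le\frac m{\Psi(r)}+\frac4{r^4}.$$

Now use $\Psi(x\rho)\ge x^3\Psi(\rho)$ and $4/\rho^4\le4.24\,D^2/L$ from Lemma 2.1. □

### 5.1 The all-ones gradient

**Theorem 5.1.** *Let $3\sqrt D\le m\le D^2$. Let $H$ be the diagonal matrix of order $m+1$ with entries (5.1), and let $g=\sigma[1,\dots,1]^\top$. Then (1.3) and (1.4) hold, and*

$$f(s_k)-f(s_{\rm opt})\ge\tfrac1{60}\,\sigma\Delta\sqrt L\,e^{-2L}.$$

*Proof.* The equation $\|s_{\rm opt}\|=\Delta$ reads $S(\hat\rho)=D^2$. Since $S$ is decreasing, Lemma 5.2 gives

$$\rho\le\hat\rho\le(1+1.5/L)\rho.$$

Thus $4\le m\hat\rho\le L+1.5$, and $\cosh^2(m\hat\rho)\le e^{2L+3}/3$.

Write $t_j=t_j(\hat\rho)$. Then $t_0\ge\varpi\rho^2/2$, and (2.6) gives

$$\sigma^2\sum_j\frac{c_j}{t_j}\ge\frac{t_0}2\sum_j\frac{\sigma^2}{t_j^2}=\frac{t_0\Delta^2}2\ge0.24\,\sigma\Delta\sqrt L.$$

Insert these estimates into (5.2) with $r=\hat\rho$, and note that $0.36e^{-3}>1/60$. □

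**Remark 5.1.** For the $n$ Chebyshev zeros and the all-ones gradient, the sum $\varpi^2\sum_i t_i^{-2}$ is a midpoint rule for $n/\Psi(r)$, where $\eta=\cosh r$. So $\eta$ is close to $\cosh\rho$ evaluated at $m=n$. Indeed, for $m=500$ and $D=50,\,100$, equation (1.5) gives $\cosh\rho\approx1.1751,\ 1.0686$. These are the values of $\eta$ tabulated in [21, Example 5.2]. On those problems Theorem 4.1(i) adds nothing to (1.2) when $m\ll n$. For such $m$, the extremal problem with the same radius has much smaller order.

**Remark 5.2.** The rate $e^{-2L}$ cannot be obtained from the lowest eigenspace alone. In (5.1), take $w_0=\sigma^2$ and $w_j=\sigma^2/m$ for $j\ge1$. Define $r$ by $t_0(r)=\sqrt2\,\sigma/\Delta$. Then $\sum_jw_j/t_j(r)^2\le\Delta^2$, so $\hat\rho\le r\le2/\sqrt D$. Lemma 5.1 gives

$$f(s_k)-f(s_{\rm opt})\ge\frac{\sigma\Delta}{6m}\,e^{-4m/\sqrt D}.$$

### 5.2 A Gaussian gradient

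**Theorem 5.2.** *Fix $0<c<1$ and assume (1.6). There are indefinite matrices $H$ satisfying (1.3) such that, for $g=\sigma\xi$, with probability tending to one,*

$$f(s_k)-f(s_{\rm opt})>\varepsilon\sigma\Delta\qquad\text{for all }m\le cN.$$

*Proof.* It suffices to take $m=\lfloor cN\rfloor$. Give the $j$th eigenvalue in (5.1) multiplicity one if $j\le L^2$, and multiplicity three otherwise. Then $w_j=\sigma^2\omega_j$, where the $\omega_j$ are independent $\chi_1^2$ or $\chi_3^2$ variables. Fix $x>1$ with $xc^{4/3}<1$. Put $r=x\rho$ and $t_j=t_j(r)$.

We first show that $\hat\rho\le r$ with probability tending to one. This holds whenever

$$Y:=\sum_j\omega_j\varpi^2/t_j^2\le D^2.$$

We have $t_j\ge2\varpi j^2/m^2$, and $m^4=O(D^2L^3)$ by (2.5). With Lemma 5.2 this gives

$$\mathbb EY\le S(r)+\sum_{j>L^2}\frac{m^4}{2j^4}\le(x^{-3}+o(1))D^2,\qquad \operatorname{Var}Y\le\frac{2\varpi^2}{t_0^2}\,\mathbb EY=O(D^4/L).$$

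Chebyshev's inequality proves the claim.

Next, $\omega_j\ge L^{-6}$ for all $j\le L^2$, except with probability at most $(L^2+1)L^{-3}$. For the remaining indices $\mathbb E\,\omega_j^{-1}=1$, so Markov's inequality applies to their sum. With probability tending to one,

$$\sum_j\frac{c_j}{\omega_jt_j}\le(L^6+L)\sum_j\frac{c_j}{t_j}.$$

Eventually $r\le1$, so $t_0\le\varpi r^2$. By (2.5), $\sigma^2c_0/t_0\ge\sigma\Delta/(2x^2\sqrt L)$. Lemma 5.1 now gives

$$f(s_k)-f(s_{\rm opt})\ge\sigma\Delta\exp\big(-2xL-O(\ln L)\big).$$

By (2.7) and $xc^{4/3}<1$, this eventually exceeds $\sigma\Delta e^{-2L_\varepsilon}=\varepsilon\sigma\Delta$. □

## 6 A lower bound for randomized methods

A *matrix-vector method* receives $g$, the parameters $n,\varpi,\Delta,\sigma,\varepsilon$, and an independent random seed. It chooses vectors $v_1,v_2,\dots$ and receives the products $Hv_i$. Finally it returns a feasible vector $s$. Each choice may be any measurable function of the information already received.

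**Theorem 6.1.** *Fix $0<c<c_*:=2^{5/4}(1-e^{-1/2})=0.9358\ldots$ and assume (1.6). For every matrix-vector method using at most $cN$ products, there are matrices $H$ with $0\prec H\prec2\varpi I$ such that, for $g=\sigma\xi$,*

$$\Pr\{f(s)-f(s_{\rm opt})\le\varepsilon\sigma\Delta\}\to0.$$

In [3], the unexplored Schur complement of a Wishart matrix is shown to remain Wishart after adaptive queries; see [20] for a rectangular version. We use the matrix beta distribution in the same way.

For an integer $\nu\ge1$, let $\mathcal B(d,\nu)$ be the distribution on symmetric $d\times d$ matrices $0\prec B\prec I$ with density proportional to $(\det B)^{\nu-1}$. It is invariant under orthogonal similarity.

The next lemma collects classical facts about it (compare [18, Chapter 3]). We derive them from two standard Jacobians on symmetric $p\times p$ matrices [18, Chapter 2]. The map $X\mapsto M^{1/2}XM^{1/2}$ has Jacobian $(\det M)^{(p+1)/2}$, and inversion has Jacobian $(\det X)^{-(p+1)}$.

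**Lemma 6.1.** *Let $d\ge2$ and $B=\begin{bmatrix}\beta&y^\top\\y&C\end{bmatrix}\sim\mathcal B(d,\nu)$. Put $M=I-yy^\top/(\beta(1-\beta))$.*

(i) *We have $\beta\sim\mathrm{Beta}(\nu+\frac{d-1}2,\frac{d+1}2)$. The matrix $B'=M^{-1/2}(C-yy^\top/\beta)M^{-1/2}$ has distribution $\mathcal B(d-1,\nu)$ and is independent of $(\beta,y)$.*

(ii) *We have $e_1^\top B^{-1}e_1=1+x$ and $\|B^{-1}e_1\|^2=(1+x)^2+x(1+x)x'$. Here $x\sim\chi^2_{d+1}/\chi^2_{2\nu}$ and $x'\sim\chi^2_{d-1}/\chi^2_{2\nu+1}$, each a ratio of independent variables.*

*Proof.* (i) The condition $0\prec B\prec I$ is equivalent to $0<\beta<1$ and $0\prec C-yy^\top/\beta\prec M$. So the density of $(\beta,y,B')$ is proportional to

$$\beta^{\nu-1}(\det M)^{\nu-1+d/2}(\det B')^{\nu-1}$$

on a product domain. This gives the independence and the law of $B'$. Rescaling $y$ by $\sqrt{\beta(1-\beta)}$ and integrating it out gives the law of $\beta$.

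(ii) The matrix $X=B^{-1}-I\succ0$ has density proportional to $\det(I+X)^{-\nu-d}$. Write

$$X=\begin{bmatrix}x&z^\top\\z&W+zz^\top/x\end{bmatrix},\qquad z=\sqrt{x(1+x)}\,u,\qquad W\succ0.$$

Then $\det(I+X)=(1+x)\det(I+uu^\top+W)$. Substitute $W=(I+uu^\top)^{1/2}W'(I+uu^\top)^{1/2}$ and integrate out $W'$. The density of $(x,u)$ is proportional to

$$x^{(d-1)/2}(1+x)^{-\nu-(d+1)/2}\,(1+\|u\|^2)^{-\nu-d/2}.$$

This gives the stated laws for $x$ and $x'=\|u\|^2$. □

*Proof of Theorem 6.1.* Fix $\vartheta$ with $(c/c_*)^{4/3}<\vartheta<1$, and set

$$Q=\lfloor cN\rfloor+1,\qquad n=\lceil Q/(1-e^{-1/2})\rceil,\qquad\nu=\lfloor\vartheta L_\varepsilon\rfloor.$$

Under (1.6), $\nu\to\infty$ and $\nu/n\to0$. Take $H=2\varpi B$, where $B\sim\mathcal B(n,\nu)$ is independent of $g$.

We show that the success probability tends to zero uniformly over deterministic methods. Averaging over the seed, and then fixing a suitable $H$, proves the theorem. Random $o(1)$ terms below tend to zero in probability, uniformly over methods.

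*Step 1: the solution is interior.* We have $\|g\|^2=(1+o(1))\sigma^2n$. By orthogonal invariance and Lemma 6.1(ii),

$$g^\top B^{-1}g=(1+o(1))\frac{\sigma^2n^2}{2\nu},\qquad\frac{\|H^{-1}g\|^2}{\Delta^2}=(1+o(1))\frac{n^4}{32\nu^3D^2}=\frac{c^4}{c_*^4\vartheta^3}+o(1).\tag{6.1}$$

The last limit is less than one. So $s_{\rm opt}=-H^{-1}g$ with probability tending to one.

*Step 2: the unexplored part of the matrix.* Count the output as a further query. Replace dependent queries by independent ones, and add queries if necessary. We may then assume that there are exactly $Q$ independent queries and that their span contains $s$.

Let $V_i$ be the span of the first $i$ queries. Let $\mathcal F_i$ be generated by $g$ and the first $i$ replies. We construct $\mathcal F_i$-measurable matrices $R_i\in\mathbb R^{n\times(n-i)}$ of full column rank such that

- $R_i^\top Bv=0$ for all $v\in V_i$;
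- $B_i:=R_i^\top BR_i$ has distribution $\mathcal B(n-i,\nu)$ and is independent of $\mathcal F_i$.

Start with $R_0=I$. Given $R_i$, we have $\mathbb R^n=V_i\oplus\operatorname{range}R_i$. The products with vectors of $V_i$ are already known. We may therefore subtract such a vector from the next query and rescale it. After multiplying $R_i$ on the right by an $\mathcal F_i$-measurable orthogonal matrix, we may assume that the query is $R_ie_1$.

The vector $BR_ie_1$ is orthogonal to $V_i$, and $R_i^\top BR_ie_1=B_ie_1$. So, given $\mathcal F_i$, the reply carries the same information as the first column $(\beta_i,y_i)$ of $B_i$. With $M_i$ as in Lemma 6.1, put

$$R_{i+1}=R_i\begin{bmatrix}-y_i^\top/\beta_i\\I\end{bmatrix}M_i^{-1/2}.$$

The first property follows by direct multiplication, and the second is Lemma 6.1(i).

*Step 3: the progress made by one query.* Put $g_i=R_i^\top g$. By $B$-orthogonality,

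$$\mathcal E_i:=\min_{v\in V_i}\|v+B^{-1}g\|_B^2=g_i^\top B_i^{-1}g_i,\qquad\mathcal E_{i+1}=\mathcal E_i-\frac{(e_1^\top g_i)^2}{\beta_i}.$$

Let $\hat g_i=g_i/\|g_i\|$, or $\hat g_i=e_1$ if $g_i=0$. Define $\alpha_i=1/(\hat g_i^\top B_i^{-1}\hat g_i)$. Then

$$\mathcal E_{i+1}\ge(1-\alpha_i/\beta_i)\,\mathcal E_i.\tag{6.2}$$

The vector $\hat g_i$ is $\mathcal F_i$-measurable. With $d=n-i\ge e^{-1/2}n$, Lemma 6.1 therefore gives

$$\alpha_i\sim\mathrm{Beta}\big(\nu,\tfrac{d+1}2\big),\qquad\beta_i\sim\mathrm{Beta}\big(\nu+\tfrac{d-1}2,\tfrac{d+1}2\big).$$

We use only these marginal laws.

*Step 4: the total progress.* Each of these beta variables has the form $X/(X+X')$, where $X$ and $X'$ are chi-square variables with $O(n)$ degrees of freedom. For fixed $\delta>0$, such a variable deviates from its mean by $\delta n$ with probability exponentially small in $n$. A union bound gives

$$\max_{i<Q}\alpha_i=o(1),\qquad\min_{i<Q}\beta_i\ge\tfrac12-o(1).$$

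Moreover,

$$\sum_{i<Q}\mathbb E\alpha_i\le\sum_{i<Q}\frac{2\nu}{n-i}\le2\nu\ln\frac n{n-Q}\le\nu.$$

The standard deviation of $\alpha_i$ is at most $\nu^{-1/2}\mathbb E\alpha_i$. By the triangle inequality in $L^2$, that of $\sum_i\alpha_i$ is at most $\sqrt\nu$. Hence $\sum_i\alpha_i\le(1+o(1))\nu$, and (6.2) gives

$$\mathcal E_Q\ge\mathcal E_0\,e^{-(2+o(1))\nu}.$$

When the solution is interior, every $s\in V_Q$ satisfies

$$f(s)-f(s_{\rm opt})=\frac1{4\varpi}\|2\varpi s+B^{-1}g\|_B^2\ge\frac{\mathcal E_Q}{4\varpi}.$$

By (6.1), $\mathcal E_0/(4\varpi\sigma\Delta)=(1+o(1))n^2/(8\nu D)$. This is of order $\sqrt{L_\varepsilon}$ and tends to infinity. So, with probability tending to one,

$$f(s)-f(s_{\rm opt})\ge\sigma\Delta\,e^{-(2\vartheta+o(1))L_\varepsilon}>\varepsilon\sigma\Delta.\qquad\square$$

## 7 Concluding remarks

For gradients satisfying (1.4), the Chebyshev argument $\eta$ of [21] can be replaced by one that grows with the step. In the range $3\sqrt D\le m\le D^2$, the resulting objective bound is attained, up to an absolute constant, by a Chebyshev matrix of order $m+1$. For Gaussian perturbations of the gradient, in the limit (1.6), the matrix-vector complexity of the subproblem has order $\sqrt D\,\ln^{3/4}(1/\varepsilon)$, and GLTR is within 7% of optimal.

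The extremal matrices depend on the step or on the target accuracy, and we do not claim that one problem is extremal at every step. The instances in section 5 are indefinite with boundary solutions, whereas those in section 6 are convex and have interior solutions with high probability. We have not determined whether the constant $c_*$ in Theorem 6.1 can be raised to $1$. Finally, the proofs rely on the discreteness of the spectrum, and they do not cover Lanczos in floating-point arithmetic.
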